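# Backward Coherence and Permanent Memory in Recurrent Neural Networks: An All-or-Nothing Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A contractive recurrent network loses its dependence on the initial state geometrically fast, yet an earlier state may still be recoverable from a later one. We ask what can be recovered from the arbitrarily remote future, that is, what lies in the tail of the backward filtration of Chang (2026). For every smooth contractive one-unit network with non-vanishing derivative and finite-alphabet mixing inputs, we prove an all-or-nothing law: either the tail is trivial, or it leaves only $o(m)$ bits of uncertainty in the first $m$ binary digits of each hidden state. No separation, arithmetic or genericity condition is imposed.

For tanh Elman networks we locate the transition. Let $\eta$ be the entropy rate of the inputs and $\chi$ the mean rate of volume contraction. With i.i.d. inputs and $\eta\le\chi$, the optimal backward-coherence loss is zero and a single state determines the whole past. If $\eta>\chi$, the loss is positive and the tail is trivial. This holds for every one-unit network with recurrent weight $0<|w|<1$. It also holds at any width, for almost all input weights, when the recurrent matrix is invertible with norm below $1/2$. Linear and gated cells can violate the threshold, in opposite directions.

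## 1 Introduction

A recurrent neural network (RNN) summarises its inputs in a state $h_t=f(h_{t-1},x_t)$. Chang (2026) studies this state in reverse time, through the error of reconstructing $h_t$ from $h_{t+1}$ and through the decreasing filtration $\sigma(h_s:s\ge t)$. When the states form a reverse martingale, their limit is a conditional expectation given the tail of that filtration. The tail is defined for every network, convergent or not, and this raises a question: *how much of the present state can be recovered from the arbitrarily remote future?*

The usual tools do not answer it. Contraction makes the effect of $h_0$ on $h_k$ small, but a small effect can still be decoded. Memory capacity (Gonon et al., 2020) concerns linear read-outs. Mixing arguments based on transition densities are unavailable for discrete inputs. Such inputs turn the network into an iterated function system (Tiňo and Hammer, 2003), whose dimension measures the information lost in one backward step (Feng and Hu, 2009). Dimension does not say whether these losses accumulate until nothing is left.

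The paper makes three contributions. First, a one-unit network cannot retain only a fraction of the digits of its state: it retains asymptotically all of them, or its tail is trivial (Theorem 3.3). Second, for one-unit tanh networks the outcome is decided by the sign of $\eta-\chi$, with no exceptional weights (Theorem 3.4(a)). Third, the same threshold holds for almost all sufficiently contractive tanh networks of any width (Theorem 3.4(b)).

Section 2 sets up the problem and Section 3 states the results. Section 4 gives examples, and Section 5 discusses related work and open problems. Proofs are in Appendix A.

## 2 The Backward Tail and RNN Memory

### 2.1 Stationary networks and the backward filtration

**Assumption 2.1 (Inputs).** The sequence $(x_t)_{t\in\mathbb Z}$ is stationary on a finite alphabet $\mathcal X$ with at least two letters, each of positive probability. With $\mathcal U_t=\sigma(x_s:s>t)$, the intersection $\bigcap_t\mathcal U_t$ is trivial.

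This covers i.i.d. and $\phi$-mixing inputs. Throughout, $h_t=f_{x_t}(h_{t-1})$, where the $f_a$ are smooth injective contractions of $[-1,1]^p$ with non-singular Jacobians. We study the stationary solution, in which $h_t$ is a function of $(x_s)_{s\le t}$. The main example is the Elman network

$$h_t=\tanh(Wh_{t-1}+u_{x_t}),\tag{1}$$

with $W$ invertible and the vectors $u_a\in\mathbb R^p$ distinct. For one-hot inputs, $u_a$ is a column of the input matrix plus the bias.

**Definition 2.1 (Backward tail).** Put $\mathcal F_t=\sigma(h_t)\vee\mathcal U_t$ and $\mathcal T=\bigcap_t\mathcal F_t$, modulo null sets.

When consecutive states determine the input, as in (1), $\mathcal F_t$ is exactly Chang's filtration $\sigma(h_s:s\ge t)$. The optimal backward-coherence loss and the lag-$k$ conditional-mean dependence are

$$\mathcal L^*=\mathbb E\|h_0-\mathbb E[h_0\mid h_1]\|^2,\qquad B(k)=\mathbb E\|\mathbb E[h_0\mid h_k]-\mathbb Eh_0\|.$$

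If $\mathcal T$ is trivial, reverse martingale convergence gives $B(k)\to0$.

### 2.2 Information rates

Logarithms are to base 2. We write $H$ for entropy, $I$ for mutual information, and $x_{(s,t]}=(x_{s+1},\dots,x_t)$.

**Definition 2.2 (Rates).** The input, one-step loss, permanent memory and contraction rates are, respectively,

$$\eta=H(x_0\mid\mathcal U_0),\quad \ell=H(x_0\mid\mathcal F_0),\quad \tau=I(x_0;\mathcal T\mid\mathcal U_0),\quad \chi=-\mathbb E\log|\det Df_{x_1}(h_0)|.$$

Since $\mathcal T\subseteq\mathcal F_0$, we have $0\le\tau\le\eta-\ell$. Injectivity gives $\mathcal F_{t-1}=\mathcal F_t\vee\sigma(x_t)$, and hence

$$H(x_{(s,t]}\mid\mathcal F_t)=(t-s)\ell.\tag{2}$$

If $\ell=0$, all the $\mathcal F_t$ coincide, and $\mathcal T$ determines every input and every state.

### 2.3 The binary case and a counterexample

Let the $x_t$ be independent fair signs and

$$h_t=\tanh(wh_{t-1}+bx_t),\qquad 0<|w|<1,\quad b>0.\tag{3}$$

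If $b\ge|w|$, then $x_t=\operatorname{sign}h_t$, so $h_{t-1}$ is a function of $h_t$. Thus $B(k)=\mathbb E|h_0|>0$ for every $k$.

The bound $B(k)\le C\rho^k$ stated for i.i.d. inputs and contraction factor $\rho$ in Chang (2026, Section 3.2.1) is therefore false. Its proof infers $\phi$-mixing of the states from Wasserstein contraction. Linear counterexamples to that inference are classical (Andrews, 1984).

The difficult case is that of small $b$, where the ranges of the two update maps overlap and a state can have many possible histories.

## 3 Memory Theory

### 3.1 The all-or-nothing law

**Assumption 3.1 (One smooth unit).** We have $p=1$, and each $f_a$ is a $C^2$ map of $J=[-1,1]$ into itself with $0<\rho_0\le|f_a'|\le\rho<1$.

**Remark 3.1 (On the assumption).** Any compact interval can be rescaled to $J$. The assumption covers Elman cells, exponentially weighted averages and GRU cells whose derivatives obey the bounds. The ranges of the maps may overlap in any way.

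Write $[y]_m=\lfloor2^my\rfloor$. For $s\le t$, put

$$F_{s,t}=f_{x_t}\circ\cdots\circ f_{x_{s+1}},\qquad C_{s,t}=\big\lfloor-\log\big(|F_{s,t}(J)|/|J|\big)\big\rfloor .$$

We call $C_{0,n}$ the *clock*. It is the position in the binary expansion of $h_n$ at which the influence of $h_0$ begins. In a nonlinear network it is random, and an observer of $\mathcal F_n$ need not know it.

**Proposition 3.2 (Recovery with a known clock).** *Under Assumptions 2.1 and 3.1,*

$$\alpha:=\lim_{m\to\infty}\frac{H([h_0]_m\mid\mathcal T)}m=\frac{\eta-\ell-\tau}\chi .$$

*If $\alpha<1$, then $\sup_{n\ge0}H([h_0]_m\mid\mathcal F_n,C_{0,n})=o(m)$.*

*Proof.* See Appendices A.2 and A.3. ∎

**Theorem 3.3 (All-or-nothing law).** *Under Assumptions 2.1 and 3.1, exactly one of the following holds.*

(i) *Complete forgetting. The tail $\mathcal T$ is trivial.*

(ii) *Permanent memory. We have $\tau=\eta-\ell>0$ and*

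$$\sup_{n\ge0}H([h_0]_m\mid\mathcal F_n)=H([h_0]_m\mid\mathcal T)=o(m).$$

*Moreover, $h_0$ is measurable with respect to $\mathcal T\vee\mathcal U_0$.*

*Proof.* See Appendix A.4. There are three steps. A non-trivial tail has positive entropy, which forces $\alpha<1$. The tail then supplies a marker for time 0, and the digit of $h_n$ at which this marker first becomes predictable estimates the clock, uniformly along arbitrarily long horizons. Finally, Proposition 3.2 recovers the state. ∎

### 3.2 A sharp threshold for Elman networks

For (1), $\chi=-\log|\det W|-\sum_{i=1}^p\mathbb E\log(1-h_{0,i}^2)$.

**Theorem 3.4 (Threshold).** *Consider (1) under Assumption 2.1, in either of the following settings.*

(a) *$p=1$, $0<|W|<1$, and $h_0$ is not $\mathcal U_0$-measurable. The distinct values $u_a$ are arbitrary.*

(b) *$p\ge1$, $W$ is invertible, $\|W\|<1/2$, and $(u_a)_{a\in\mathcal X}$ lies outside a Lebesgue-null set depending on $W$ and the input law.*

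*Then $\ell=(\eta-\chi)^+$. If $\eta\le\chi$, the tail determines every input and every state. If $\eta>\chi$, the tail is trivial.*

*Proof.* See Appendices A.5 and A.6. ∎

The measurability condition in (a) is automatic for i.i.d. inputs, since $h_0$ is then non-constant and independent of $\mathcal U_0$.

**Corollary 3.5 (Zero loss or complete forgetting).** *Suppose the inputs in Theorem 3.4 are i.i.d.*

(i) *If $\eta\le\chi$, then $\mathcal L^*=0$ and $B(k)=\mathbb E\|h_0-\mathbb Eh_0\|>0$ for every $k$.*

(ii) *If $\eta>\chi$, then $\mathcal L^*>0$ and $B(k)\to0$.*

*Proof.* Independence gives $\mathbb E[h_0\mid\mathcal F_k]=\mathbb E[h_0\mid h_k]$, which yields (i). If $\mathcal L^*=0$, then $h_1$ determines $h_0$ and hence $x_1$, so $\ell=0$. Together with tail triviality, this yields (ii). ∎

For these networks, any positive optimal one-step loss, however small, leads to complete forgetting.

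## 4 Worked Examples

**Example 1: Input gain changes the phase.** In (3), $\eta=1$. If $|w|\le1/2$, then $\chi\ge1$ and the network remembers everything. In general the pre-activations are bounded by $b/(1-|w|)$, so the network forgets everything when

$$\cosh^2\frac b{1-|w|}<2|w|.$$

With $w=0.8$, the tail is trivial at $b=0.1$ and contains the whole history at $b=0.8$.

**Example 2: A linear cell remembers above the threshold.** Let $h_t=(h_{t-1}+x_t)/2$ on $[0,2]$, with $x_t$ i.i.d. uniform on $\{0,1,2\}$. Here $\eta=\log3>1=\chi$, so $\ell>0$ by Lemma A.1. Nevertheless $h_0\equiv2^kh_k\pmod1$ for all $k$, and alternative (ii) of Theorem 3.3 holds.

**Example 3: A gated cell forgets below the threshold.** Let $g_c(h)=(h+3c)/4$ on $[0,1]$, for $c\in\{0,1\}$. Each input is an independent word of fair bits, of length 1 or 2 with equal probability, and the cell applies the corresponding maps $g_c$. This is a convex update with an input-dependent gate. It has $\eta=5/2<3=\chi$.

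Let $S$ be the shift on base-4 digits and $T_n$ the total length of $x_1,\dots,x_n$. Then $h_0=S^{T_n}h_n$, and $T_n$ is independent of $h_n$. For bounded $g$,

$$\mathbb E[g(h_0)\mid h_n]=\sum_j\mathbb P(T_n=j)\,g(S^jh_n)\longrightarrow\mathbb Eg(h_0)\quad\text{in }L^2,$$

because $S$ is mixing and $\max_j\mathbb P(T_n=j)\to0$. By the Markov property and stationarity, $\mathcal T$ is trivial, and so $\alpha=1/2$. Every digit is stored, but the position of time 0 is lost. The clock therefore cannot be omitted from Proposition 3.2.

**Example 4: Two hypotheses that are needed.** Two uncoupled units with independent inputs, one in each phase of Example 1, violate the conclusion of Theorem 3.3. Hence that theorem needs $p=1$.

For the condition in Theorem 3.4(a), take independent fair signs $z_t$ and inputs $u_{x_t}=z_t-w\tanh z_{t-1}$ with $0<|w|\le1/2$. The states $\tanh z_t$ are independent, so the tail is trivial although $\eta\le\chi$.

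## 5 Discussion

The closest earlier results concern the dimension of the stationary law, which for $p=1$ equals $(\eta-\ell)/\chi$ (Feng and Hu, 2009). Under exponential separation it was computed for affine maps by Hochman (2014), for affine maps with ergodic inputs by Jordan and Rapaport (2021), and for analytic maps with i.i.d. inputs by Rapaport (2024). OpenAI (2026) and Kittle and Kogler (2026) removed the separation condition for affine maps with i.i.d. inputs.

These formulae do not determine the tail. Example 2 has dimension one and remembers, while Example 3 has dimension one half and forgets. We know of no earlier general dichotomy for the tail of an overlapping nonlinear system.

Several ingredients are borrowed. Lemma A.1 is a conditional form of the Feng–Hu formula. Proposition 3.2 uses Hochman's inverse theorem, with linearisation and uniformity across scales as in Hochman and Solomyak (2017). The functions $F''/F'$ were used to separate compositions by Bárány, Kolossváry and Troscheit (2025). Theorem 3.4(b) combines transversality (Falconer, 1988; Solomyak, 1998) with the equivocation calculation of Wyner (1975), and its bound $\ell\ge\eta-\chi$ is a folding-entropy inequality of the kind proved by Liu (2003). The new steps are conditioning on the tail itself, making the estimates uniform in the horizon, recovering the clock, and proving the rigidity of tanh.

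The results concern exact states and measurable decoders. They do not assert that a trained projector attains $\mathcal L^*$, or that recovery survives rounding. Several problems remain open.

(i) *All weights at larger width.* Which networks are exceptional in Theorem 3.4(b), and can $1/2$ be replaced by 1?

(ii) *Rates.* How fast does $B(k)$ decay when $\eta>\chi$?

(iii) *Residual uncertainty.* In Theorem 3.3(ii), is the conditional law of $h_0$ given $\mathcal T$ always atomic?

## Appendix A: Proofs

### A.1 Entropy preliminaries

For a discrete variable $\xi$, let $\iota(\xi\mid\mathcal A)$ be minus the logarithm of the conditional probability of its observed value. It has mean $H(\xi\mid\mathcal A)$ and obeys the chain rule pointwise. Gibbs' inequality says that

$$\mathbb E[-\log\pi(\xi)\mid\mathcal A]\ge\mathbb E[\iota(\xi\mid\mathcal A)\mid\mathcal A]$$

for every $\mathcal A$-measurable probability vector $\pi$. We use four further facts.

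**(E1)** The $\sigma$-algebra $\mathcal T$ is shift-invariant, and its Kolmogorov–Sinai entropy is $\tau$ by the Abramov–Rokhlin formula. By Assumption 2.1 and the Rokhlin–Sinai theorem, the inputs are ergodic, and $\tau=0$ exactly when $\mathcal T$ is trivial. By Krieger's theorem, $\mathcal T$ is generated by the shifts $(\omega_t)$ of a finite-valued variable. This process has entropy rate $\tau$, and $(x_t,\omega_t)$ has entropy rate $\eta$. See Glasner (2003). Put $\mathcal T_+=\sigma(\omega_s:s>0)$.

**(E2)** For a finite-valued stationary process $y$ and a shift-invariant $\sigma$-algebra $\mathcal S$,

$$I(y_{(-k,0]};y_{(0,\infty)}\mid\mathcal S)=o(k).$$

Indeed, the left side is $\sum_{j<k}\big[H(y_0\mid y_{(0,j]},\mathcal S)-H(y_0\mid y_{(0,\infty)},\mathcal S)\big]$, and the summands tend to zero. In particular, $H(x_{(-k,0]}\mid\mathcal T)=k(\eta-\tau)+o(k)$.

**(E3)** If $\mathcal A\subseteq\mathcal B$ and $Z=\iota(\xi\mid\mathcal B)-\iota(\xi\mid\mathcal A)$, then $\mathbb EZ^+\le\mathbb E2^Z\le1$. Hence $\mathbb E|Z|\le I(\xi;\mathcal B\mid\mathcal A)+2$.

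**(E4)** For each $\varepsilon>0$ there is $\delta>0$ such that $H(x_0\mid\hat h,\mathcal U_0)\le\ell+\varepsilon$ whenever $\mathbb P(\|\hat h-h_0\|>\delta)\le\delta$.

To see this, choose a finite partition $\mathcal P$ of $\mathbb R^p$, with boundaries null for the law of $h_0$, such that $H(x_0\mid\mathcal P(h_0),\mathcal U_0)\le\ell+\varepsilon/2$. For small $\delta$, $\mathcal P(\hat h)=\mathcal P(h_0)$ with high probability, and Fano's inequality applies.

### A.2 Three lemmas for one-unit networks

Assumption 3.1 is in force through Appendix A.5. The functions $\log|f_a'|$ are Lipschitz, and two orbits with the same inputs approach each other geometrically. Summing along orbits gives the distortion bounds

$$|F_{s,t}'|\asymp2^{-C_{s,t}},\qquad|F_{s,t}''|=O(2^{-C_{s,t}}),\qquad C_{r,t}=C_{r,s}+C_{s,t}+O(1).\tag{A.1}$$

The sequence $C_{-k,0}$ is non-decreasing, has bounded increments, and grows at least linearly. The ergodic theorem gives $C_{-k,0}/k\to\chi$ in $L^1$.

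Below, $m$ and $k$ tend to infinity with $m=\chi k+O(1)$. Put

$$\mathbf x=x_{(-k,0]},\qquad\zeta=\omega_{(-k,0]},\qquad\alpha_0=\frac{\eta-\ell}\chi,\qquad\alpha=\frac{\eta-\ell-\tau}\chi.$$

Since $h_0\in F_{-k,0}(J)$,

$$H([h_0]_m\mid\mathbf x)\le\mathbb E(m-C_{-k,0})^++O(1)=o(m).\tag{A.2}$$

Applying (E2) to $x$ and to $(x,\omega)$ therefore gives

$$I([h_0]_m;\mathcal U_0\mid\mathcal T)=o(m),\qquad I([h_0]_m,\zeta;\ \mathcal U_0\vee\mathcal T_+)=o(m).\tag{A.3}$$

**Lemma A.1 (Conditional dimension).** *In $L^1$, $\iota([h_0]_m\mid\mathcal A)/m$ tends to $\alpha_0$ if $\mathcal A$ is trivial or $\mathcal U_0$, and to $\alpha$ if $\mathcal A$ is $\mathcal T$ or $\mathcal T\vee\mathcal U_0$. In particular, $0\le\alpha\le\alpha_0\le1$.*

*Proof.* First let $\mathcal A$ be $\mathcal U_0$ or $\mathcal T\vee\mathcal U_0$. Given $\mathcal U_{-j}$, the value $[h_0]_m$ locates $h_{-j}$ to within $O(2^{C_{-j,0}-m})$. For fixed $\varepsilon>0$ this tends to zero in probability, uniformly in $j\le(1-\varepsilon)k$. By (2), (E4) and stationarity,

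$$k\ell=H(\mathbf x\mid\mathcal F_0)\le H(\mathbf x\mid[h_0]_m,\mathcal A)\le\sum_{j=0}^{k-1}H(x_{-j}\mid[h_0]_m,\mathcal U_{-j})\le k\ell+o(k).$$

By (E3), $\iota(\mathbf x\mid[h_0]_m,\mathcal A)=\iota(\mathbf x\mid\mathcal F_0)+o(m)$ in $L^1$. Expand $\iota(\mathbf x,[h_0]_m\mid\mathcal A)$ in both orders and use (A.2) to obtain

$$\iota([h_0]_m\mid\mathcal A)=\iota(\mathbf x\mid\mathcal A)-\iota(\mathbf x\mid\mathcal F_0)+o(m)\quad\text{in }L^1.$$

By the chain rule, both terms on the right are ergodic sums of length $k$. The summands of the first have mean $\eta$ or $\eta-\tau$, and those of the second have mean $\ell$. This proves these two cases. The other two follow from (A.3) and (E3). ∎

**Lemma A.2 (Uniformity across scales).** *Let $\iota_{i,q}=\iota([h_0]_{i+q}\mid[h_0]_i,\mathcal T)$. Then*

$$\lim_{q\to\infty}\limsup_{m\to\infty}\frac1m\sum_{i=0}^m\mathbb E\Big(\frac{\iota_{i,q}}q-\alpha\Big)^+=0.$$

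*Proof.* Put $\mathcal A_j=\mathcal T\vee\mathcal U_{-j}$ and $\psi_j=\iota([h_{-j}]_q\mid\mathcal A_j)$. The index $T_i=\min\{j\ge0:C_{-j,0}\ge i\}$ is a stopping time for $(\mathcal A_j)$, and $C_{-T_i,0}=i+O(1)$.

Given $\mathcal A_{T_i}$, the variable $[h_0]_i$ has $O(1)$ possible values. By (A.1), $[h_0]_{i+q}$ and $[h_{-T_i}]_q$ then determine each other up to $O(1)$ choices. Thus

$$\iota([h_0]_{i+q}\mid[h_0]_i,\mathcal A_{T_i})=\psi_{T_i}+O(1)\quad\text{in }L^1.$$

By (E3), $\mathbb E(\alpha q-\iota_{i,q})^+\le\mathbb E|\psi_{T_i}-\alpha q|+O(1)$. The map $i\mapsto T_i$ has bounded multiplicity, and $T_m=O(m)$. Stationarity therefore gives

$$\frac1m\sum_{i=0}^m\mathbb E(\alpha q-\iota_{i,q})^+=O\big(1+\mathbb E|\psi_0-\alpha q|\big),$$

which is $o(q)$ by Lemma A.1. Telescoping and the same lemma give $m^{-1}\sum_{i\le m}\mathbb E\iota_{i,q}\to\alpha q$. The bound on the negative parts thus gives the same bound on the positive parts. ∎

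For $n\ge0$, write

$$C=C_{0,n},\quad C'=C_{-k,n},\quad\mathcal D=\sigma(C,C',[h_n]_C)\vee\mathcal T_+,\quad\pi_s(z)=\mathbb P(\zeta=z\mid[h_n]_s,\mathcal T_+).$$

The posterior $\pi_s$ is defined for deterministic $s$ and does not condition on the clock.

Uniformly in $n$, we have $0\le C'-C=O(m)$ and $\mathbb E|C'-C-m|=o(m)$. Given $\mathcal U_0$, the triple $(C,C',[h_n]_C)$ has $O(m)$ possible values. Hence (A.3) gives, also uniformly in $n$,

$$I([h_0]_m,\zeta;\ \mathcal D\vee\mathcal U_0)=o(m).\tag{A.4}$$

**Lemma A.3 (Good horizons).** *For each $m$ there are infinitely many $n$, called good, such that, uniformly over good $n$,*

(a) $H([h_n]_{C+m}\mid[h_n]_C,C,\mathcal T)\le\alpha m+o(m)$;

(b) $\mathbb E[-\log\pi_{C'}(\zeta)]=o(m)$.

*Proof.* By (E1) and (E2),

$$I(\mathbf x;\mathcal T\mid\zeta)=H(\mathbf x,\zeta)-H(\zeta)-H(\mathbf x\mid\mathcal T)=o(k).$$

Together with (A.2) and Lemma A.1, this gives

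$$H(\zeta,[h_0]_m)\le\tau k+\alpha m+o(m)=\alpha_0m+o(m).\tag{A.5}$$

Let $\Phi(j,s)=\iota(\omega_{(-j,0]},[h_0]_s\mid\mathcal T_+)$ and $\varphi_j=\mathbb E\Phi(j,C_{-j,0})$. Specifying the value of $C_{-j,0}$ as well can only decrease the probability in $\Phi$. Therefore

$$0\le\varphi_j\le H\big(\omega_{(-j,0]},C_{-j,0},[h_0]_{C_{-j,0}}\big)\le\alpha_0\chi j+o(j).$$

The last step uses (A.5), $H(C_{-j,0})=O(\log j)$ and $\mathbb E|C_{-j,0}-\chi j|=o(j)$. It follows that

$$\varphi_{n+k}-\varphi_n\le\alpha_0\chi k+1\tag{A.6}$$

for infinitely many $n$. Call these $n$ good.

Shift time by $n$. The left side of (A.6) is then the expectation, evaluated at $(s,s')=(C,C')$, of

$$\iota(\zeta,[h_n]_{s'}\mid[h_n]_s,\mathcal T_+)=\iota([h_n]_{s'}\mid[h_n]_s,\mathcal T_+)-\log\pi_{s'}(\zeta).$$

Apply Gibbs' inequality given $\mathcal D$, first to the left side and then to the first term on the right:

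$$H(\zeta,[h_n]_{C'}\mid\mathcal D)\le\alpha_0m+O(1),\tag{A.7}$$

$$H([h_n]_{C'}\mid\mathcal D)+\mathbb E[-\log\pi_{C'}(\zeta)]\le\alpha_0m+O(1).\tag{A.8}$$

Given $\mathcal D\vee\mathcal U_0$, the value $[h_n]_{C'}$ leaves $O(2^{(m-C'+C)^+})$ choices for $[h_0]_m$. By (A.4) and Lemma A.1,

$$H([h_n]_{C'}\mid\mathcal D)\ge H([h_0]_m\mid\mathcal D\vee\mathcal U_0)-o(m)=\alpha_0m-o(m).$$

With (A.8), this proves (b).

By (A.4), $H(\zeta\mid\mathcal D)=\tau k+o(m)$. Thus (A.7) gives $H([h_n]_{C'}\mid\mathcal D,\zeta)\le\alpha m+o(m)$. The entropy in (a) exceeds this by at most $H(C'-C)+\mathbb E(m-C'+C)^+=o(m)$. ∎

### A.3 Proof of Proposition 3.2

The formula for $\alpha$ is in Lemma A.1. Assume $\alpha<1$.

**Step 1: The inverse theorem.** For a probability measure $\mu$, let $H_j(\mu)$ be its entropy on dyadic intervals of length $2^{-j}$. Let $\mu^{y,j}$ be $\mu$ conditioned on the interval containing $y$, and put $e_\mu(y,j)=H_{j+q}(\mu^{y,j})/q\in[0,1]$. We use the following result.

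> **Theorem** (Hochman, 2014, Theorem 2.7). For every $\varepsilon>0$ and $q\ge1$ there is $\delta>0$ such that the following holds for all large $L$. If $\mu,\nu$ are probability measures on $[0,1]$ with $H_L(\mu*\nu)<H_L(\mu)+\delta L$, then all but at most $\varepsilon L$ indices $j\in\{1,\dots,L\}$ satisfy
> $$\mu\{e_\mu(\cdot,j)>1-\varepsilon\}>1-\varepsilon\quad\text{or}\quad\nu\{e_\nu(\cdot,j)<\varepsilon\}>1-\varepsilon.$$

Telescoping gives $H_L(\nu)=\sum_{j=1}^L\int e_\nu(y,j)\,d\nu(y)+O(q)$. An index of the second kind contributes at most $2\varepsilon$ to this sum. If $\varepsilon\le(1-\alpha)/2$, an index of the first kind has $\int(e_\mu(y,j)-\alpha)^+d\mu\ge(1-\alpha)/4$. For large $L$, the hypothesis of the theorem therefore implies

$$H_L(\nu)\le4\varepsilon L+\frac4{1-\alpha}\sum_{j=1}^L\int(e_\mu(y,j)-\alpha)^+\,d\mu(y).\tag{A.9}$$

Fix such an $\varepsilon$. Choose $q$ so that the upper limit in Lemma A.2 is below $\varepsilon$. Take $\delta\le1$ from the theorem, and then a large $L\ge1/(\varepsilon\delta)$. Let $m\to\infty$ through multiples of $L$, with $n$ good. Constants in $O(\cdot)$ do not depend on $\varepsilon,q,L,m$ or $n$.

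**Step 2: Linearisation.** Put $X=h_0$, $F=2^CF_{0,n}$ and $Y=F(X)$, so that $[Y]_i=[h_n]_{C+i}$. Let $d=2^{-L}[F'(X)]_L$. By (A.1), $|d|\asymp1$ and $H(d)=O(L)$.

For $i\in\{L,2L,\dots,m-L\}$, define

$$X_i=2^iX-[X]_i,\qquad S_i=2^iF(2^{-i}[X]_i)/d,\qquad\mathcal B_i=\mathcal T\vee\sigma(C,d,[X]_i,\lfloor S_i\rfloor).$$

Taylor's formula gives

$$2^iY/d=X_i+S_i+O(2^{-L}).\tag{A.10}$$

Let $\mu_i$ and $\nu_i$ be the conditional laws given $\mathcal B_i$ of $X_i$ and of the fractional part $\{S_i\}$. Write $\overline{\mathbb E}$ for expectation combined with averaging over these $i$.

**Step 3: Convolution adds little entropy.** By the chain rule and (A.3),

$$\sum_iI([X]_{i+L};\mathcal U_0,d\mid[X]_i,\mathcal T)\le I([X]_m;\mathcal U_0\mid\mathcal T)+H(d)=o(m).$$

Both $C$ and $S_i$ are determined by $\mathcal U_0$, $d$ and $[X]_i$. Hence $I([X_i]_L;S_i\mid\mathcal B_i)$ tends to zero on average over $i$, and Lemma A.1 gives

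$$\overline{\mathbb E}H_L(\mu_i)=\alpha L+o(1).$$

By Pinsker's inequality, the conditional law of $([X_i]_L,[\{S_i\}]_L)$ is, in $\overline{\mathbb E}$-mean, within $o(1)$ in total variation of the product of its marginals. These laws live on a fixed finite set, where entropy is uniformly continuous. So for large $m$, $\overline{\mathbb E}H_L(\mu_i*\nu_i)$ is within $O(1)$ of the average of $H([X_i+S_i]_L\mid\mathcal B_i)$.

By (A.10), given $\mathcal B_i$ there are $O(1)$ choices for $[Y]_i$, and $[Y]_{i+L}$ leaves $O(1)$ choices for $[X_i+S_i]_L$. Thus

$$H([X_i+S_i]_L\mid\mathcal B_i)\le H([Y]_{i+L}\mid[Y]_i,C,\mathcal T)+O(1).$$

Summing over $i$ and using Lemma A.3(a), we obtain for large $m$

$$\overline{\mathbb E}\big[H_L(\mu_i*\nu_i)-H_L(\mu_i)\big]\le O(1).$$

The bracket is always at least $-O(1)$. By Markov's inequality, the hypothesis of the inverse theorem fails with averaged probability $O(1/(\delta L))=O(\varepsilon)$.

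**Step 4: Recovery.** Gibbs' inequality gives

$$e_{\mu_i}(X_i,j)\le\mathbb E[\iota_{i+j,q}/q\mid\mathcal B_i,[X]_{i+j}].$$

By Jensen's inequality and the choice of $q$, the sum in (A.9) has $\overline{\mathbb E}$-mean at most $\varepsilon L$ for large $m$. Use (A.9) where it applies, and $H_L(\nu_i)\le L$ elsewhere. This gives $\overline{\mathbb E}H_L(\nu_i)=O(\varepsilon L)$.

By (A.10), $Y$ and $d$ leave $O(1)$ choices for $\lfloor S_i\rfloor$. Together with $[S_i]_L$, they leave $O(1)$ choices for $[X_i]_L$. Therefore

$$H([X]_{i+L}\mid[X]_i,Y,C,d,\mathcal T)\le\mathbb EH_L(\nu_i)+O(1).$$

Sum over $i$ and add $H([X]_L,d)=O(L)$. Since $\sigma(Y)\vee\mathcal T\subseteq\mathcal F_n\vee\sigma(C)$, we obtain

$$H([h_0]_m\mid\mathcal F_n,C_{0,n})=O(\varepsilon m)$$

for large $m$, uniformly over good $n$.

For arbitrary $n'$, choose a good $n\ge n'$. Then $\mathcal F_n\subseteq\mathcal F_{n'}$. By (A.1), $\mathcal F_{n'}$ and $C_{0,n'}$ leave $O(1)$ choices for $C_{0,n}$, so the bound extends to $n'$. Rounding $m$ to a multiple of $L$ costs at most $L$ bits. Since $\varepsilon$ is arbitrary, the proposition follows. ∎

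### A.4 Proof of Theorem 3.3

Suppose $\mathcal T$ is non-trivial. By (E1), $\tau>0$, so $\alpha<\alpha_0\le1$ and Proposition 3.2 applies.

**Step 1: Estimating the clock.** For good $n$, put

$$\hat C=\inf\{s\ge0:\pi_s(\zeta)\ge2^{-\tau k/2}\}.$$

This is $\mathcal F_n$-measurable, because $\sigma(\zeta)\vee\mathcal T_+\subseteq\mathcal T\subseteq\mathcal F_n$. Lemma A.3(b) and Markov's inequality give $\mathbb P(\hat C>C')=o(1)$.

To exclude an early detection, let

$$\Lambda=\Big\{z:\max_{0\le s\le C}\pi_s(z)\ge2^{-\tau k/2}\Big\}.$$

This set is $\mathcal D$-measurable. For each $z$, $(\pi_s(z))_s$ is a non-negative martingale with mean $\mathbb P(\zeta=z)$. Doob's maximal inequality, summed over $z$, gives $\mathbb E|\Lambda|\le2^{\tau k/2}$, however large $C$ may be.

By the Shannon–McMillan theorem, (A.4) and (E3), $\iota(\zeta\mid\mathcal D)/k\to\tau$ in $L^1$, uniformly in $n$. Hence

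$$\mathbb P(\hat C\le C)=\mathbb P(\zeta\in\Lambda)\le\mathbb P\big(\iota(\zeta\mid\mathcal D)<\tfrac34\tau k\big)+2^{-3\tau k/4}\,\mathbb E|\Lambda|=o(1).$$

**Step 2: Removing the clock.** Let $R=\hat C-C$ on the event $\{C<\hat C\le C'\}$, and $R=0$ elsewhere. Then $R$ has $O(m)$ values and $\mathbb P(R=0)=o(1)$. When $R\ne0$, it determines $C$ given $\mathcal F_n$. By Proposition 3.2,

$$H([h_0]_m\mid\mathcal F_n)\le H(R)+H([h_0]_m\mid\mathcal F_n,C)+O(m)\,\mathbb P(R=0)=o(m),$$

uniformly over good $n$. As $n\to\infty$, the left side increases to $H([h_0]_m\mid\mathcal T)$ by reverse martingale convergence. Thus $\alpha=0$, that is, $\tau=\eta-\ell$.

**Step 3: Exact recovery.** For every $k$ we now have

$$I(x_{(-k,0]};h_0\mid\mathcal T\vee\mathcal U_0)=k(\eta-\tau)-k\ell=0.$$

So $h_0$ is conditionally independent of $(x_s)_{s\le0}$ given $\mathcal T\vee\mathcal U_0$. It is also a function of those inputs, and is therefore $\mathcal T\vee\mathcal U_0$-measurable. ∎

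### A.5 Proof of Theorem 3.4(a)

Write $w=W$. For a word $v=v_1\cdots v_n$, put $F_v=f_{v_n}\circ\cdots\circ f_{v_1}$, and let $v|j$ be its prefix of length $j$.

**Step 1: Curvature identifies the first input.** Since $f_a''/f_a'=-2wf_a$,

$$N_v:=\frac{F_v''}{F_v'}=-2w\sum_{j=1}^{|v|}F_{v|j}\,F_{v|j-1}'.$$

On a sufficiently narrow complex strip about $\mathbb R$, the $f_a$ are bounded holomorphic contractions of the strip into itself. The series therefore defines a bounded holomorphic function for infinite words too. The map $v\mapsto N_v$ is continuous, in the supremum norm, on the compact space of finite and infinite words.

If $v$ is non-empty, then $|N_v(h)|\to2|w|$ as $h\to\pm\infty$, because every term after the first contains the factor $f_{v_1}'(h)$.

We claim that $N_{av}\not\equiv N_{bv'}$ for distinct letters $a,b$ and any words $v,v'$. The addition formula for tanh gives

$$f_b=M\circ f_a,\qquad M(y)=\frac{y+t}{1+ty},\qquad t=\tanh(u_b-u_a)\ne0.$$

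If $N_{av}\equiv N_{bv'}$, the chain rule gives

$$N_v(y)=N_{v'}(M(y))\frac{1-t^2}{(1+ty)^2}-\frac{2t}{1+ty}$$

on $(-1,1)$. By analyticity the identity persists along the real line up to the pole $y=-1/t$.

As $y$ approaches the pole, the left side stays bounded and $|M(y)|\to\infty$. The right side grows like $|1+ty|^{-2}$ if $v'$ is non-empty, and like $|1+ty|^{-1}$ if $v'$ is empty. This contradiction proves the claim.

**Step 2: Near-collisions are confined to short intervals.** The differences $N_{av}-N_{bv'}$ with $a\ne b$ form a compact family of non-zero holomorphic functions. Consequently there are $c>0$ and $D\in\mathbb N$ such that, for each member $g$ and each $0<r<1$, the set $\{h\in J:|g(h)|<cr^D\}$ is covered by $D$ intervals of length $r$.

Indeed, for a fixed member, take a rectangle around $J$ whose boundary avoids its zeros. For nearby members, Rouché's theorem bounds the number of zeros inside. After these zeros are factored out, the minimum modulus principle bounds the remaining factor below. Compactness makes the bounds uniform.

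We also use an elementary observation. If $\{|g'|<\theta\}\subseteq J$ is covered by $D$ intervals of length $r$, then $\{|g|<\theta r/2\}$ is covered by $2D+1$ such intervals. This holds because $g$ is monotone, with slope at least $\theta$ in absolute value, on each complementary interval.

Let $v,v'$ have equal length at most $n$ and different first letters. Apply the observation to $g=\ln(F_v'/F_{v'}')$, whose derivative is $N_v-N_{v'}$. Apply it again to $F_v-F_{v'}$, whose derivative has absolute value at least $\rho_0^n|g|$.

For arbitrary distinct $v,v'\in\mathcal X^n$, remove their common prefix and pull the intervals back through it. We conclude that

$$\{h\in J:|F_v(h)-F_{v'}(h)|<\theta_n\},\qquad\theta_n=\tfrac14c\rho_0^nr^{D+2},\tag{A.11}$$

is covered by $4D+3$ intervals of length $\rho_0^{-n}r$.

**Step 3: Decoding.** We have $\alpha_0>0$. Otherwise $\eta=\ell$, and Step 3 of Appendix A.4, with $\mathcal T$ omitted, would make $h_0$ measurable with respect to $\mathcal U_0$.

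Choose an integer $K$ with $K\alpha_0>2\log|\mathcal X|$, and take $r=\rho_0^n2^{-Kn}$. The union $E_n$ of the sets (A.11) meets $O(|\mathcal X|^{2n})$ dyadic intervals of length $2^{-Kn}$. By Lemma A.1, $\mathbb P(h_0\in E_n)\to0$.

Choose $m=O(n)$ with $2^{1-m}<\theta_n$. When $h_0\notin E_n$, the word $x_{(0,n]}$ is the only $v\in\mathcal X^n$ satisfying

$$|F_v(2^{-m}[h_0]_m)-h_n|\le2^{-m}.$$

Fano's inequality gives $H(x_{(0,n]}\mid[h_0]_m,h_n)=o(n)$.

**Step 4: The two phases.** If $\alpha<1$, then (2) and Proposition 3.2 give

$$n\ell\le H(C_{0,n})+H([h_0]_m\mid\mathcal F_n,C_{0,n})+H(x_{(0,n]}\mid[h_0]_m,h_n)=o(n).$$

Thus $\ell=0$ and $\eta=\alpha_0\chi\le\chi$.

If $\alpha=1$, then $\alpha_0=1$, so $\tau=0$ and $\eta=\chi+\ell$. Here $\ell>0$, since $\ell=0$ would make $h_0$ tail-measurable and force $\alpha=0$. Thus $\eta>\chi$ and $\mathcal T$ is trivial. The two cases are exhaustive. ∎

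### A.6 Proof of Theorem 3.4(b)

Work with the pre-activations $z_t=G_{x_t}(z_{t-1})$, where $G_a(z)=W\tanh z+u_a$ and $h_t=\tanh z_t$. The maps $G_a$ are injective and $\rho$-Lipschitz, with $\rho=\|W\|<1/2$. Define $G_v$ for words as in Appendix A.5.

The function $\gamma(z)=-\log|\det DG_a(z)|$ is Lipschitz and does not depend on $a$ or $u$. We have $\chi=\chi(u)=\mathbb E\gamma(z_0)$, which is Lipschitz in $u=(u_a)$.

**Step 1: The bound $\ell\ge\eta-\chi$.** Let $Q$ be a cube containing the ranges of all the $G_a$. Run a second trajectory $\tilde z_t$ on the same inputs, from an independent $\tilde z_0$ uniform on $Q$. Then $\|\tilde z_j-z_j\|=O(\rho^j)$.

The differential entropy of $\tilde z_n$ given $\mathcal U_n$ is at most $\log|Q|$. Given $\mathcal U_0$, it equals $\log|Q|-\sum_{j=0}^{n-1}\mathbb E\gamma(\tilde z_j)$. The chain rule, injectivity and (E4) now give

$$n\chi+O(1)\ge I(x_{(0,n]};\tilde z_n\mid\mathcal U_n)=\sum_{j=1}^nI(x_j;\tilde z_j\mid\mathcal U_j)\ge n(\eta-\ell)-o(n).$$

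**Step 2: A collision estimate.** Fix a parameter cube $U$ of diameter $\varepsilon$ and centre $u_*$. Enlarge $Q$ so that it serves for all $u\in U$. Fix an input sequence, and a word $v$ of length $i$ whose last letter $b$ differs from $a=x_i$. We claim that

$$\operatorname{Leb}\{u\in U:z_i\in G_v(Q)\}\le K_U\max_{u\in U,\,y\in Q}|\det DG_v(y)|,\tag{A.12}$$

where $K_U$ does not depend on $i$, $v$ or the inputs.

Replace $(u_a,u_b)$ by $(u_a+s,u_b-s)$ with $s\in\mathbb R^p$, and put $\Psi(s,y)=z_i-G_v(y)$. Differentiating the two recursions gives uniformly convergent series, so $\Psi$ is $C^1$ and

$$\|\partial_s\Psi-2\,\mathrm{Id}\|\le\frac{2\rho}{1-\rho}<2.$$

By the contraction principle, $\Psi(\cdot,y)$ has a unique zero $s(y)$. By the implicit function theorem, $s(y)$ is $C^1$ and $|\det Ds(y)|=O(|\det DG_v(y)|)$, the right side being evaluated at the parameter $s(y)$. Apply the area formula to those $y\in Q$ for which this parameter lies in $U$, and integrate over the remaining parameter directions. This proves (A.12).

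**Step 3: Counting possible histories.** Call $v\in\mathcal X^n$ typical if, for all $i\le n$,

$$\big|\log\mathbb P(x_{(0,i]}=v|i)+i\eta\big|\le\varepsilon n,\qquad\max_{U\times Q}\log|\det DG_{v|i}|\le-i\chi(u_*)+K\varepsilon n.$$

Take $K$ large, depending only on $p$ and $\rho$. Then $x_{(0,n]}$ is typical with probability tending to one. The first condition follows from the Shannon–McMillan–Breiman theorem. The second follows from the ergodic theorem at $u_*$, since changing the parameter within $U$ and the initial state within $Q$ moves the $j$th state by at most $\varepsilon/(1-\rho)+\rho^j\operatorname{diam}Q$.

Fix a rational $\beta\in[0,1)$ and put $k=\lfloor\beta n\rfloor$. Let $\Lambda_n$ be the set of typical $v$ with $v|k=x_{(0,k]}$ and $z_n\in G_v(Q)$. It contains $x_{(0,n]}$ whenever that word is typical.

If $v\in\Lambda_n$ last differs from $x_{(0,n]}$ at position $i$, then $i>k$ and injectivity gives $z_i\in G_{v|i}(Q)$. By the first typicality condition, there are at most $2^{(i-k)\eta+2\varepsilon n}$ candidates for $v|i$. Hence (A.12) gives, for large $n$,

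$$\int_U\mathbb E|\Lambda_n|\,du\le|U|+K_U\sum_{i=k+1}^n2^{(i-k)\eta-i\chi(u_*)+O(\varepsilon n)}\le2^{n\left[((1-\beta)\eta-\chi(u_*))^++O(\varepsilon)\right]}.$$

By Markov's inequality and the Borel–Cantelli lemma, a bound of the same form holds eventually for $\mathbb E|\Lambda_n|$, for almost every $u\in U$. Also,

$$H(x_{(k,n]}\mid z_n,x_{(0,k]})\le\log(1+\mathbb E|\Lambda_n|)+o(n).$$

Cover the parameter space by countably many such cubes, and let $\varepsilon\to0$ along a sequence. For almost every $u$ and every rational $\beta\in[0,1)$, we obtain

$$H(x_{(k,n]}\mid z_n,x_{(0,k]})\le n\big((1-\beta)\eta-\chi\big)^++o(n).\tag{A.13}$$

**Step 4: The two phases.** Taking $\beta=0$ and using (2) and Step 1 gives $\ell=(\eta-\chi)^+$. This settles the case $\eta\le\chi$.

If $\eta>\chi$, choose a rational $\beta>0$ with $(1-\beta)\eta>\chi$. By (E2), (2) and (A.13),

$$\begin{aligned}k(\eta-\tau)+o(n)&=H(x_{(0,k]}\mid\mathcal T)\ \ge\ H(x_{(0,k]}\mid\mathcal F_n)\\&=n\ell-H(x_{(k,n]}\mid\mathcal F_n,x_{(0,k]})\\&\ge n(\eta-\chi)-n\big((1-\beta)\eta-\chi\big)-o(n)\ =\ \beta n\eta-o(n).\end{aligned}$$

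Dividing by $n$ gives $\tau=0$. By (E1), $\mathcal T$ is trivial. ∎
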